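# Soft Dynamic Programming of Fixed Order: Replanning from Polylogarithmically Many Payoffs

Claude

*Autonomous unpublished manuscript*

When the payoffs of an optimal control task change, classical dynamic programming (DP) may have to look at a constant fraction of them to approximate the new value of even one state. I show that this is not so for *soft* DP, in which the max operator is replaced by a generalized mean of order $p$ (Singh [15]). Fix $p$ and an accuracy $\epsilon$. Consider any finite discounted task with $n$ state-action pairs, payoffs in $[0,1]$, and known, fixed transition probabilities. After a polynomial-time computation that does not involve the payoffs, the soft value of any state under any payoffs can be estimated by inspecting $(\log n)^{O(1)}$ of them. With high probability the error is at most $\epsilon$ times the largest possible return. A controller can earn the soft value in expectation, up to the same error, while inspecting $(\log n)^{O(1)}$ payoffs in its *entire lifetime*. Neither bound depends on the discount factor. The exponents depend on $p$ and $\epsilon$ and are very large. For estimation, I prove that the exponent must grow at least like $p/\log p$.

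## 1 Introduction

In many control problems the physical system stays the same while the objective keeps changing. A controller would like to study the system once and then respond quickly to each new objective. For evaluating a *fixed* policy this is easy. The return is an average of the payoffs, with weights given by Dayan's successor representation [5], and a few sampled payoffs determine an average. For *optimal* control the argument fails, because the best policy, and hence the weights, depend on the payoffs.

Singh [15] proposed soft DP partly as a response to non-stationary tasks, and stressed that its backup operator is differentiable. In this paper I show that this smoothness yields a successor representation for control. For fixed order and accuracy, the soft value is, after a change of scale, close to a polynomial of bounded degree in the rescaled payoffs. The coefficients depend only on the dynamics and the discount. Their absolute values sum to a power of $\log n$, however long the horizon.

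Sampling terms of this polynomial gives value estimates and controllers that inspect polylogarithmically many payoffs, provided the dynamics are known and fixed. If the dynamics are fixed but unknown, the soft value of a state can be learned as a function of the payoffs with polylogarithmically many errors. Estimating or learning the optimal value of classical DP in these ways takes $\Omega(n)$ inspections or errors.

## 2 Soft Dynamic Programming Algorithms

A Markovian Decision Task (MDT) has finite sets $S$ of states and $A$ of actions, transition probabilities $P_{xy}(a)$, payoffs $r(x,a)$, and a discount factor $\gamma$. Singh [15] proved that for non-negative payoffs and $p\ge1$ the equation

$$V(x)=\Big\{\frac1{|A|}\sum_{a\in A}\Big[r(x,a)+\gamma\sum_{y\in S}P_{xy}(a)V(y)\Big]^p\Big\}^{1/p}\tag{1}$$

has a unique non-negative solution $V_p^*$, which increases to the optimal value function as $p\to\infty$. I will work with the normalized value $v=(1-\gamma)V_p^*$.

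**Assumption 1.** $0<\gamma<1$, $\;0\le r(x,a)\le1$, and $n=|S||A|\ge2$.

**Assumption 2.** The order $p\ge1$ and the accuracy $0<\epsilon\le1$ are fixed. The symbols $C$ and $c$ denote constants that depend only on $p$ and $\epsilon$.

An *inspection* reveals one payoff $r(x,a)$ of the algorithm's choice. Running times count real arithmetic operations, exponentials, logarithms and random draws.

For the max operator, $\Omega(n)$ inspections are needed to reach normalized accuracy $1/4$. Take a deterministic binary tree with absorbing leaves and $\gamma$ near 1, and let either one hidden leaf or no leaf have payoff 1. For $p=1$, on the other hand, $O(\epsilon^{-2})$ inspections suffice. The question is what happens in between.

Earlier work does not settle it. Successor features [1] reuse a library of policies, and their distance from optimality depends on how close the new payoffs are to old ones. Todorov [17] composes solutions exactly, but in tasks whose Bellman equation can be made linear. Equation 1 is not of this kind, because it averages on one scale over actions and on another over next states. Planners based on simulation [7, 6, 11] need no preprocessing and have costs independent of the number of states, but these costs grow without bound as $\gamma\to1$. For the max operator, Papadimitriou and Peng [13] show under the strong exponential time hypothesis that keeping the value up to date takes nearly linear time per change. Their changes may also affect the transition probabilities.

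### 2.1 Facts about Mean Networks

It is convenient to treat the two kinds of averaging alike. A *mean network* has finitely many inner nodes and $n$ leaves. Each inner node $i$ has an index $\beta_i\in[-1,1]$ and a probability vector $(M_{ij})$ over all nodes. From every node, the random walk $X_t$ with matrix $M$ reaches a leaf at a finite time $\tau$.

Write $\nabla F(i,j)=F(j)-F(i)$, and let $e_\beta(u)=(e^{\beta u}-1)/\beta$, with $e_0(u)=u$. A function $U$ on the nodes is a *solution with leaf values* $g$ if $U=g$ on the leaves and, at every inner node,

$$\sum_jM_{ij}\,e_{\beta_i}\big(\nabla U(i,j)\big)=0.\tag{2}$$

Thus $U(i)$ is the exponential mean, of index $\beta_i$, of the values of its successors.

An MDT with positive payoffs is such a network. State $x$ has index 1 and leads uniformly to the pairs $(x,a)$. Pair $(x,a)$ has index $1/p$. It leads to state $y$ with probability $\gamma P_{xy}(a)$, and to its own leaf, of value $p\ln r(x,a)$, with probability $1-\gamma$. Equation 2 is then Equation 1, with $U(x)=p\ln v(x)$.

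Below, $F$ may have values in $\mathbb C$ or in $\mathbb R^N$, and $|\cdot|$ is the sum of the absolute values of the coordinates. Define

$$G_Mf(i)=E_i\sum_{t<\tau}f(X_t),\qquad \Gamma_MF(i)=\sum_jM_{ij}|\nabla F(i,j)|^2,$$

$$\langle F\rangle_M=\|G_M\Gamma_MF\|_\infty^{1/2},\qquad [F]=\max_{\text{leaves}}|F|+\big\|G_M|F-MF|\big\|_\infty .$$

Both $\langle\cdot\rangle_M$ and $[\cdot]$ are seminorms. I omit the subscript when it is $M$. The following facts are proved in the Appendix.

**Fact 1.** (Tilting) If $U$ is a real solution with leaf values $g$, then $M^U_{ij}=M_{ij}e^{\beta_i\nabla U(i,j)}$ is a stochastic matrix. For complex $W$, the sum $U+W$ is a solution for $M$ with leaf values $g+g'$ if and only if $W$ is a solution for $M^U$ with leaf values $g'$.

**Fact 2.** (Uniqueness) For real $g$ there is exactly one real solution, and $\|U\|_\infty\le\|g\|_\infty$.

**Fact 3.** (Change of Walk) Let $U$ be a real solution with $\|U\|_\infty\le K$. Let each row of $Q$ be the corresponding row of either $M$ or $M^U$. Then $\langle U\rangle_M^2\le e^{8K}$. For every $f\ge0$, each of $\|G_Mf\|_\infty$ and $\|G_Qf\|_\infty$ is at most $4e^{10K}$ times the other.

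## 3 New Replanning Algorithms

Treat the $n$ leaf values as variables, and expand the solution as a formal series $U_1+U_2+\cdots$, where $U_k(i)$ is a homogeneous polynomial of degree $k$. By Equation 2, $U_1(i)$ is the expected variable at $X_\tau$. For an MDT, this is the successor representation of the uniformly random policy. For $k\ge2$, we have $U_k=Gs_k$, where

$$s_k(i)=\sum_jM_{ij}\sum_{m\ge2}\frac{\beta_i^{m-1}}{m!}\sum_{\substack{k_1+\dots+k_m=k\\ k_l\ge1}}\ \prod_{l=1}^m\nabla U_{k_l}(i,j).\tag{3}$$

I identify a polynomial with its vector of coefficients. Note that $|FF'|\le|F|\,|F'|$.

There are two difficulties. The sum $Gs_k$ runs over a walk of arbitrary length, and the series need not converge at the payoffs of interest. An entropy bound deals with the first, and analytic continuation with the second.

### 3.1 Approximation Results

However long a walk lasts, it can reveal only $\ln N$ units of information about an outcome with $N$ possible values. The next proposition is a version of this known principle (see, e.g., Neyman [12]).

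**Proposition 1.** Let $F$ have values in $\mathbb R^N$, with $[F]\le b$. There are functions $\nu_1,\dots,\nu_N$ with $\nu_\mu\ge|F_\mu|$, $\;M\nu_\mu\le\nu_\mu$ and $\sum_\mu\nu_\mu\le b$, such that

$$\Delta(i)=\sum_jM_{ij}\sum_\mu\frac{\nabla F_\mu(i,j)^2}{\nu_\mu(i)+\nu_\mu(j)}\qquad\text{satisfies}\qquad G\Delta\le2b\ln(2eN).$$

Here $0/0=0$. Consequently $|F|\le b$ at every node, and $\langle F\rangle^2\le4b^2\ln(2eN)$.

*Proof:* We have $F(i)=E_iF(X_\tau)+G(F-MF)(i)$. Define $F^+$ and $F^-$ by the same formula, using the coordinatewise positive and negative parts of the leaf values and of $F-MF$. Then $F=F^+-F^-$, and $\nu=F^++F^-$ has the first three properties.

Let $f$ be one of the $2N$ functions $F_\mu^\pm$, so that $0\le f\le b$ and $Mf\le f$. The function $\psi(u)=u\ln(eb/u)$ is non-negative, increasing and concave on $[0,b]$, with $\psi''(u)=-1/u$. Hence, for $u>0$,

$$\psi(u')\le\psi(u)+\psi'(u)(u'-u)-\frac{(u'-u)^2}{2(u+u')}.$$

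Averaging over one step and using $Mf\le f$ gives

$$\sum_jM_{ij}\frac{\nabla f(i,j)^2}{f(i)+f(j)}\le2\big(\psi(f)-M\psi(f)\big)(i).$$

If $f(i)=0$, both sides vanish. On applying $G$, the right side telescopes to at most $2\psi(f(i))$. The sum of these bounds over the $2N$ functions is at most $4N\psi(b/2N)=2b\ln(2eN)$. By Cauchy–Schwarz, the term of $\Delta$ for $F_\mu$ is at most the sum of the terms for $F_\mu^+$ and $F_\mu^-$. This proves the bound on $G\Delta$. Another use of Cauchy–Schwarz gives $\Gamma F\le2b\Delta$. ∎

Every product in Equation 3 has at least two increments, so Proposition 1 controls its sum along the walk. Expansions with this structure are used for quadratic backward stochastic differential equations by Tevzadze [16] and by Kramkov and Pulido [10].

**Proposition 2.** The following hold in every mean network.

(a) (Coefficients) If $N=(n+1)^D$ and $t=1/(16\ln(2eN))$, then $\sum_{k\le D}[U_k]\,t^k\le2t$.

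(b) (Convergence) For $h\in[-1,1]^n$ and complex $|z|\le1/28$, the series $W=\sum_kz^kU_k(h)$ converges to a solution with leaf values $zh$. It satisfies $\|W\|_\infty\le1$ and $\langle W\rangle\le1$.

*Proof:* (a) There are at most $N$ monomials of degree at most $D$. Put $\kappa=4\ln(2eN)$ and $b_k=[U_k]$, so that $b_1\le1$. In Equation 3, bound each factor after the second by $2b_{k_l}$. Apply Cauchy–Schwarz and Proposition 1 to the first two. For $2\le k\le D$ this gives

$$b_k\le\kappa\sum_{m\ge2}\frac{2^{m-2}}{m!}\sum_{k_1+\dots+k_m=k}b_{k_1}\cdots b_{k_m}.$$

Let $0<t\le1/(4\kappa)$ and $\sigma_d=\sum_{k\le d}b_kt^k$. If $\sigma_{d-1}\le2t$, then $2\sigma_{d-1}\le1$, and

$$\sigma_d\le t+\frac\kappa4\big(e^{2\sigma_{d-1}}-1-2\sigma_{d-1}\big)\le t+\kappa\sigma_{d-1}^2\le2t.$$

(b) The scalar functions $U_k(h)$ obey the same recursion. The same argument therefore applies with $N=1$, for all $k$, and with $t=1/28<1/(16\ln(2e))$. It gives $\sum_k[U_k(h)]\,28^{-k}\le1/14$. Proposition 1 then gives convergence and both bounds. The sum satisfies Equation 2 because the series does so term by term. ∎

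**Theorem 1:** Let $L\ge1$ and $0<\eta<1$, and put

$$D=\big\lceil2e^{56L}\big(68L+\ln(3/\eta)\big)\big\rceil,\qquad N=(n+1)^D,\qquad B=\big(16L\ln(2eN)\big)^D.$$

In every mean network there are polynomials $\tilde U(i)$ of degree at most $D$, with $[\tilde U]\le B$, that have the following property. For every $h\in[-1,1]^n$, the real solution $U$ with leaf values $Lh$ satisfies

$$\|\tilde U(h)-U\|_\infty\le\eta\qquad\text{and}\qquad\langle\tilde U(h)-U\rangle\le\eta .$$

The coefficients can be computed in time polynomial in $N$ and the number of nodes.

*Proof:* For real $s$, let $U^s$ be the real solution with leaf values $sLh$. Apply Proposition 2(b) to the tilted network $M^{U^s}$. By Facts 1 and 2, the map $t\mapsto U^t$ extends analytically to the disc $|t-s|<1/(28L)$, in the form $U^s+W$. Two overlapping discs share a real interval, so these extensions agree. They define $U^t$ on the strip $|\mathrm{Im}\,t|<1/(28L)$, and the Taylor series at zero is $\sum_kt^kL^kU_k(h)$.

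Let $t$ lie in the strip, with $s=\mathrm{Re}\,t\in[-2,2]$. Then $\|U^t\|_\infty\le2L+1$. Entrywise, $M\le e^{4L}M^{U^s}$. Fact 3 with $K=2L$ therefore gives $\langle U^s\rangle_M\le e^{8L}$ and $\langle W\rangle_M\le2e^{12L}$. Hence

$$\|U^t\|_\infty\le3e^{12L}\qquad\text{and}\qquad\langle U^t\rangle\le3e^{12L}.\tag{4}$$

I now pass from the strip to a disc, as in Barvinok's interpolation method [2]. Let $\delta=e^{-56L}$ and

$$\phi(z)=\frac1{56L}\ln\frac1{1-(1-\delta)z}.$$

Then $\phi(0)=0$, $\phi(1)=1$, and the Taylor coefficients of $\phi$ are non-negative. For $|z|\le1+\delta$ we have $|(1-\delta)z|\le1-\delta^2$. It follows that $|\mathrm{Re}\,\phi(z)|\le2$ and $|\mathrm{Im}\,\phi(z)|<\pi/(112L)<1/(28L)$.

Thus $U^{\phi(z)}$ is analytic and satisfies Equation 4 for $|z|\le1+\delta$. Truncate its Taylor series at degree $D$ and set $z=1$. By Cauchy's estimates, the result differs from $U^1=U$, in either seminorm, by at most $3e^{12L}(1+\delta)^{-D}/\delta\le\eta$. The result is the value at $h$ of

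$$\tilde U=\sum_{k\le D}c_kL^kU_k,$$

where $c_k$ is the sum of the coefficients of $\phi^k$ up to degree $D$. Since $0\le c_k\le\phi(1)^k=1$, Proposition 2(a) gives $[\tilde U]\le B$. Finally, Equation 3 is evaluated by multiplying polynomials truncated at degree $D$ and solving one linear system per monomial. ∎

To apply Theorem 1 to an MDT, raise every payoff by $\epsilon/2$, and call the resulting normalized soft value $v'$. The generalized mean is monotone, and adding a positive constant to its arguments raises it by at most that constant. Hence $v\le v'\le v+\epsilon/2$. From now on,

$$L=2p\ln(2/\epsilon),\qquad h(x,a)=\frac pL\ln\big(r(x,a)+\epsilon/2\big)\in[-1,1],\qquad U(x)=p\ln v'(x).$$

Evaluating a monomial $h^\mu$ takes at most $D$ inspections.

**Theorem 2:** Under Assumptions 1 and 2, one can compute from $P$ and $\gamma$, in time $Cn^c$, a data structure with the following property. For any payoffs, any state $x$ and any $0<\zeta\le1/2$, it estimates $v(x)$ to within $\epsilon$ with probability at least $1-\zeta$, using at most $C(\ln n)^c\ln(1/\zeta)$ inspections and time. The pairs to be inspected are chosen independently of the payoffs. One can take $c=(2/\epsilon)^{O(p)}$.

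*Proof:* Apply Theorem 1 with $\eta=\epsilon/8$. For each $x$, prepare a table for sampling a monomial $\mu$ with probability proportional to $|\tilde U_\mu(x)|$. The quantity $|\tilde U(x)|\,\mathrm{sign}(\tilde U_\mu(x))\,h^\mu$ lies in $[-B,B]$, and its mean is the value of $\tilde U(x)$ at $h$. Average $\lceil2B^2\eta^{-2}\ln(2/\zeta)\rceil$ independent copies to obtain $\hat U$. By Hoeffding's inequality, $|\hat U-U(x)|\le2\eta$ with probability at least $1-\zeta$. Since $v'\le3/2$,

$$|\hat U-U(x)|\le2\eta\quad\Rightarrow\quad|e^{\hat U/p}-v'(x)|\le\tfrac32(e^{\epsilon/4}-1)\le\epsilon/2.\tag{5}$$

Output $e^{\hat U/p}$. The bounds follow from $B\le C(\ln n)^D$ and $D=(2/\epsilon)^{O(p)}$. ∎

**Corollary 2(a):** With fixed dynamics and the same preprocessing, a change to a payoff can be processed in constant time, and any query for $v(x)$ can be answered as in Theorem 2. The changes may be chosen adaptively.

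*Proof:* Store the payoffs in an array, and use fresh random draws for each query. ∎

**Corollary 2(b):** Suppose $P$ and $\gamma$ are fixed but unknown, and fix a state $x$. In each round a learner is shown an arbitrary payoff function, predicts $v(x)$, and is then told $v(x)$. Under Assumptions 1 and 2, a learner using time $Cn^c$ per round errs by more than $\epsilon$ in at most $C(\ln n)^c$ rounds.

*Proof:* I use exponentiated gradient updates [9]. Let $\Phi$ list the $2N$ signed monomials $\pm h^\mu$, padded with zeros if necessary. By Theorem 1, some probability vector $w^*$ satisfies $|Bw^*\cdot\Phi-U(x)|\le\eta=\epsilon/8$ in every round. Start from the uniform vector $w$, and predict $\hat v=e^{Bw\cdot\Phi/p}$.

After an error larger than $\epsilon$, let $s$ be the sign of $v(x)-\hat v$. Equation 5 implies $s(w^*-w)\cdot\Phi>\eta/B$. Multiply $w$ coordinatewise by $e^{s\eta\Phi/B}$ and renormalize. By Hoeffding's lemma, the relative entropy $\mathrm{KL}(w^*\|w)$ falls by at least $\eta^2/(2B^2)$. Its initial value is at most $\ln(2N)$. ∎

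For the max operator this learning problem forces $\Omega(n)$ errors. The optimal value can be proportional to the largest payoff in an unknown subset of absorbing states.

### 3.2 Can a controller act on so few payoffs?

Theorem 2 does not by itself give a good controller. Errors of size $\epsilon$ at each step could accumulate over the horizon, and so would the inspections. The second bound in Theorem 1 controls the errors. To control the inspections I coordinate the samples at different states through shared random numbers, a device from survey sampling [4].

**Theorem 3:** Under Assumptions 1 and 2, one can construct from $P$ and $\gamma$, in time $Cn^c$, a randomized controller that never makes more than $C(\ln n)^c$ inspections in total. For any payoffs and any start state $x_0$, both chosen independently of its random draws, its expected discounted return is at least $V_p^*(x_0)-\epsilon/(1-\gamma)$. One can take $c=(2/\epsilon)^{O(p)}$.

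*Proof:* A table $Y(x,a)\in[-2L,2L]$ defines a controller as follows. In state $x$, propose a uniformly random action $a$, accept it with probability $\frac12e^{Y(x,a)-2L}$, and repeat until an action is accepted.

For the analysis, stop the run after each action with probability $1-\gamma$. The expected payoff of the last action is then $1-\gamma$ times the expected return. Let $\mathcal P_Y$ be the law of the whole record of states, proposals and acceptances.

*The ideal table.* Let $Y^*(x,a)=U(x,a)-U(x)$ and $q(x,a)=e^{U(x,a)/p}$. This table selects $a$ with probability $\pi(a|x)$ proportional to $q(x,a)^p$. Since generalized means increase with their order,

$$\sum_a\pi(a|x)\,q(x,a)=\frac{\sum_aq(x,a)^{p+1}}{\sum_aq(x,a)^p}\ge v'(x).$$

Iterating this inequality shows that $\pi$ has normalized return at least $v'$ for the raised payoffs. For the true payoffs its normalized return is therefore at least $v-\epsilon/2$.

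All acceptance probabilities lie in $[\frac12e^{-4L},\frac12]$. So the relative entropy between the acceptance decisions of $Y^*$ and $Y$ on one proposal is at most $e^{4L}(Y-Y^*)^2$. Under $Y^*$, each visit to a state takes $2e^{2L}$ proposals on average. The visited nodes form the walk $Q$ that uses $M^U$ at states and $M$ at pairs. The chain rule gives

$$\mathrm{KL}(\mathcal P_{Y^*}\|\mathcal P_Y)\le2e^{6L}\,G_Qf_Y(x_0),\qquad f_Y(x)=\frac1{|A|}\sum_a\big(Y(x,a)-Y^*(x,a)\big)^2,\tag{6}$$

where $f_Y=0$ at pairs.

*The sampled table.* Apply Theorem 1 with $\eta=\epsilon e^{-8L}/23$. Obtain $\nu$ and $\Delta$ from Proposition 1 with $F=\tilde U$ and $b=B$, and let $m=2B\eta^{-2}\ln(2eN)$. Draw an independent uniform $\xi_\mu\in[0,1]$ for each monomial, once and for all. The *list* of the pair $(x,a)$ consists of the monomials with

$$\xi_\mu<w_\mu(x,a)=\min\big\{1,\;m(\nu_\mu(x)+\nu_\mu(x,a))\big\}.$$

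The lists do not depend on the payoffs. Define $Y_\xi(x,a)$ by clipping

$$\sum_{\mu\text{ in the list}}\frac{\tilde U_\mu(x,a)-\tilde U_\mu(x)}{w_\mu(x,a)}\,h^\mu$$

to $[-2L,2L]$. The controller evaluates this sum when $(x,a)$ is proposed, and remembers every payoff it has inspected.

The sum is an unbiased estimate of the increment of $\tilde U(h)$, and clipping cannot move it away from $Y^*$. Adding squared bias and variance,

$$E_\xi f_{Y_\xi}\le\Gamma\big(\tilde U(h)-U\big)+\Delta/m .$$

The walk $Q$ does not depend on $\xi$. Hence Equation 6 and Fact 3 give

$$E_\xi\,\mathrm{KL}(\mathcal P_{Y^*}\|\mathcal P_{Y_\xi})\le8e^{16L}\cdot2\eta^2\le\epsilon^2/32 .$$

By Pinsker's inequality, the ideal and actual joint laws of $\xi$ and the record are within $\epsilon/8$ in total variation.

*Counting inspections.* Let $Z$ be the number of distinct monomials in the lists of all proposed pairs. It is a function of $\xi$ and the record. First let the record have the law $\mathcal P_0$ of the zero table. Then the visited nodes form the walk $M$, along which $\nu_\mu$ is a non-negative supermartingale.

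If $\mu$ is counted in $Z$, some visited state or proposed pair has $\nu_\mu\ge\xi_\mu/(2m)$. The first such node is actually visited with probability at least $\frac12e^{-2L}$. By the maximal inequality, given $\xi$, the probability that $\mu$ is counted is at most $4e^{2L}m\,\nu_\mu(x_0)/\xi_\mu$. Use this bound for $\xi_\mu\ge1/N$, integrate, and sum over $\mu$. Under $\mathcal P_0$,

$$EZ\le\Lambda=1+4e^{2L}mB\ln N .$$

Next, Equation 6 and Fact 3 give $\mathrm{KL}(\mathcal P_{Y^*}\|\mathcal P_0)\le8e^{24L}$. For any event $E$ and laws $\mathcal P,\mathcal P'$, data processing gives

$$\mathcal P(E)\le\frac{\mathrm{KL}(\mathcal P\|\mathcal P')+\ln2}{\ln(1/\mathcal P'(E))}.$$

Set $\Lambda'=\Lambda\exp(72e^{24L}/\epsilon)$. Together with Markov's inequality, this shows that $Z>\Lambda'$ has probability at most $\epsilon/8$ under the ideal law.

The final controller follows $Y_\xi$ until it would need more than $\Lambda'$ monomials, and acts arbitrarily from then on. It makes at most $D\Lambda'\le C(\ln n)^{2D+2}$ inspections. Its normalized return is at least $v(x_0)-\epsilon/2-\epsilon/8-\epsilon/8$. ∎

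### 3.3 How many payoffs are necessary?

**Theorem 4:** Let $p$ be sufficiently large, and let $k=\lfloor p/(30\ln p)\rfloor$. For arbitrarily large $n$, there are dynamics with two actions and a discount factor for which the following holds. Any algorithm that, for all payoffs in $[0,1]$, estimates $v$ at the start state to within $1/4$ with probability $2/3$ makes at least $(\ln n)^{k/7}$ inspections in expectation on some payoffs. The algorithm may be adaptive and may use unlimited computation.

*Proof:* Let $\ell$ be a large sixth power and $d=\lceil(1000k\ell)^p\rceil$. The task is a tree of depth $k\ell$. Each of the actions $a=\pm1$ leads uniformly to $d$ successors of its own. Final states are absorbing, with payoff 0 or 1, and all other payoffs are 0. Choose $\gamma$ with $\gamma^{k\ell}\ge0.9$. Note that $\ln n=O(\ell\ln\ell)$ for fixed $p$.

Let $u$ be the point that a standard normal variable exceeds with probability $p^{-2}$, and put $f(s)=\min\{1,\max\{0,s-u\}\}$. Let $\Sigma$ be the sum of $\ell$ independent random signs, divided by $\sqrt\ell$. Normal tail estimates and the central limit theorem show that, for large $p$ and then large $\ell$,

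$$Ef(\Sigma)\le2p^{-2},\qquad\Pr\{f(\Sigma)=1\}\ge p^{-3}.\tag{7}$$

*The payoffs.* A tree of depth $j\ell$ has *level* $j$, and is either *high* or *low*. A tree of level 0 has payoff 1 if high and 0 if low. In a tree of level $j+1$, give a hidden sign to each edge in the first $\ell$ layers:

- In a low tree, all these signs are independent and uniform.
- In a high tree, each state $x$ has an independent uniform sign $\sigma_x$, and every edge of action $a$ out of $x$ has sign $a\sigma_x$.

Each subtree at depth $\ell$ is then independently high with probability $f(s)$, where $s$ is the sum of the signs on the path to it, divided by $\sqrt\ell$. Thus the controller can steer the sum in a high tree but not in a low tree.

*The values.* By homogeneity, $v=\gamma^{k\ell}w$ at the root, where $w$ is computed from the final payoffs without discounting. Put $a_0=1$, $b_0=0$, and

$$R_j=b_j+f(\Sigma)(a_j-b_j),\qquad a_{j+1}=(ER_j^p)^{1/p},\qquad b_{j+1}=ER_j .$$

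Define $\bar w$ to be $a_j$ or $b_j$ at the root of a high or low tree of level $j$. At the other states, define it by the same formulas, conditioned on the signs seen since the last such root.

Condition on the hidden variables down to a state $x$, including $\sigma_x$ if it has one. Under each action, the $d$ successors then have independent, identically distributed values $\bar w\in[0,1]$. The generalized mean of the two expectations is $\bar w(x)$. For $p\ge2$, an average of $d$ such variables is within $d^{-1/p}$ of its expectation in $L_p$. By Minkowski's inequality and induction on the depth, $w$ and $\bar w$ at the root differ by at most $k\ell d^{-1/p}\le0.001$ in $L_p$.

Equation 7 gives $a_k\ge p^{-3k/p}>0.9$ and $b_k\le2k/p^2\le0.1$. So with probability at least $0.99$, the root has $v>0.72$ if the tree is high and $v\le0.2$ if it is low. The algorithm therefore tells the two types apart, and the laws of its record differ by at least $1/4$ in total variation. It remains to apply the following fact, which is proved in the Appendix.

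**Fact 4.** For any procedure that inspects a tree of level $j$, and for either type, the total variation distance between its records on high and low trees is at most $(2\ell^{-1/6})^j$ times its expected number of inspections on that type.

The expected number of inspections is thus at least $\frac14(\ell^{1/6}/2)^k$, which exceeds $(\ln n)^{k/7}$ for large $\ell$. ∎

## 4 Discussion

Singh [15] also proposed the backup $\lambda^{-1}\ln\big(\frac1{|A|}\sum_ae^{\lambda q_a}\big)$, which is the backup of entropy-regularized control. It corresponds to the network with index 0 at the pairs and $U=\lambda V$. If $L=\lambda/(1-\gamma)\ge1$ is held fixed, Theorems 2 and 3 and the corollaries hold for it, with $h=r$ and exponent $e^{O(L)}\ln(2/\epsilon)$. No shift of the payoffs is needed, and the ideal policy earns at least the soft value because relative entropy is non-negative. The mean of order $p$ needs no such rescaling as $\gamma\to1$, because it is homogeneous. Allowing index $-1$ at an opponent's states extends Theorem 2 to games with Rivest's min/max approximation [14].

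The results have a price. The proof of Fact 3 shows that, at fixed order and accuracy, the trajectories of the ideal policy have bounded relative entropy with respect to those of the random policy. A controller that must make many precise choices needs a large order. The same proofs allow any fixed distribution over actions in place of the uniform one, so the relevant distance can be measured from a good default policy. Theorem 4 shows that even this regime is far from linear.

The constants in my upper bounds are much too large for practical use, and I have not determined the right exponent. For estimation to accuracy $1/4$, it lies between $\Omega(p/\log p)$ and $2^{O(p)}$. Changes to the transition probabilities or to the set of available actions are not covered.

## 5 Conclusion

At any fixed order and accuracy, and for fixed dynamics, almost all the work of soft DP can be done before the payoffs are known. What remains is to inspect polylogarithmically many of them, whatever the horizon. The hard max operator admits no such division of labor. This gives a precise sense in which soft DP is better suited than classical DP to tasks whose objectives change.

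## Appendix

**Proof for Facts 1 and 2:**

Multiplying Equation 2 by $\beta_i$ shows that the rows of $M^U$ sum to 1. The rest of Fact 1 follows from the identity $e_\beta(u+w)=e_\beta(u)+e^{\beta u}e_\beta(w)$.

The map that replaces each inner value by the exponential mean of its successors is continuous, and it preserves the cube $\|U\|_\infty\le\|g\|_\infty$. So it has a fixed point there. By Fact 1, the difference of two real solutions solves a tilted network with leaf values 0. If its maximum is attained at an inner node, Equation 2 forces the same value at every successor, and hence at some leaf. The same holds for its minimum, so the difference is 0. ∎

**Proof for Fact 3:**

Since $e^{\beta u}e_{-\beta}(u)=e_\beta(u)$, the function $U$ satisfies Equation 2 for the row $M_i^U$ with index $-\beta_i$. So for both $R=M$ and $R=Q$, it solves a network with matrix $R$ and indices in $[-1,1]$. For $|u|\le2K$ and $|\beta|\le1$,

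$$e_2(u)-e_\beta(u)=\int_0^u(e^{2s}-e^{\beta s})\,ds\ge\tfrac12e^{-4K}u^2 .$$

Hence $Re^{2U}-e^{2U}\ge e^{-6K}\Gamma_RU$. Summing along the walk gives $G_R\Gamma_RU\le e^{8K}$.

Let $R'$ be the other one of the two matrices. In each row, $y_j=\ln(R'_{ij}/R_{ij})$ is either $0$ or $\pm\beta_i\nabla U(i,j)$. Therefore

$$\mathrm{KL}(R_i\|R'_i)=\sum_jR_{ij}(e^{y_j}-1-y_j)\le\tfrac12e^{2K}\Gamma_RU(i).$$

The relative entropy between the two walks, from any node and in either direction, is thus at most $\frac12e^{10K}$.

Scale $f$ so that $\|G_{R'}f\|_\infty=1/2$, and let $T=\sum_{t<\tau}f(X_t)$. By the Markov property, $E_{R'}T^m\le m!\,2^{-m}$, so $E_{R'}e^T\le2$. This is Khas'minskii's argument [8]. The variational formula for relative entropy now gives $E_RT\le\frac12e^{10K}+\ln2\le2e^{10K}$, as required. ∎

**Proof for Fact 4:**

Each bound below may be proved for deterministic procedures and then averaged. The case $j=0$ is immediate.

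First consider a procedure for a tree of level $j+1$ that may *open* subtrees at depth $\ell$ and learn their types. Couple its runs on a high and a low tree, drawing signs only when they lie on the path to an opened subtree. The first edge explored out of a state has a fresh uniform sign in both trees, so give it the same sign in both. Each new path adds at most one edge that is not of this kind.

As long as the runs agree, the two values of $f$ at the $i$th opening differ by at most $2(i-1)/\sqrt\ell$. Let $I_0=\ell^{1/6}$. The runs disagree within $I_0$ openings with probability at most $I_0^2/\sqrt\ell=1/I_0$. If $I\ge1$ is the number of openings, the total variation distance is at most

$$1/I_0+\Pr\{I>I_0\}\le2\ell^{-1/6}\,EI,\tag{8}$$

with the expectation taken on either type. The bound is trivial for a procedure that opens nothing.

Now simulate a procedure that inspects payoffs by one that opens subtrees, following Ben-David, Blais, Göös and Maystre [3]. Let $\theta$ be the inspections and answers so far in one subtree. Let $\omega_t(\theta)$ be the probability of these answers under type $t$, and let $\omega(\theta)$ be the smaller of the two probabilities.

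At a new inspection in an unopened subtree, answer $y$ and leave it unopened with probability $\omega(\theta y)/\omega(\theta)$. These probabilities sum to at most 1. With the remaining probability, open the subtree. A subtree of type $t$, whether opened now or earlier, answers $y$ with probability proportional to $\omega_t(\theta y)-\omega(\theta y)$.

By induction, given type $t$, the answers $\theta$ occur with the subtree unopened with probability $\omega(\theta)$, and opened with probability $\omega_t(\theta)-\omega(\theta)$. Given all the types, the probability of a complete record is a product of such factors over the subtrees. So the simulation is exact. Moreover, the probability of opening a given subtree equals the total variation distance between the laws of the record under its two types, with the other types held fixed.

A procedure for that subtree alone can simulate the other subtrees itself. By the induction hypothesis, the distance is therefore at most $(2\ell^{-1/6})^j$ times the expected number of inspections in that subtree. Summing over subtrees bounds $EI$, and Equation 8 completes the induction. ∎

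## References

[1] A. Barreto, W. Dabney, R. Munos, J.J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. In *Advances in Neural Information Processing Systems 30*, 2017.

[2] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[3] S. Ben-David, E. Blais, M. Göös, and G. Maystre. Randomised composition and small-bias minimax. In *Proc. of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

[4] K.R.W. Brewer, L.J. Early, and S.F. Joyce. Selecting several samples from a single population. *Australian Journal of Statistics*, 14, 1972.

[5] P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 5(4), 1993.

[6] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. In *Advances in Neural Information Processing Systems 32*, 2019.

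[7] M. Kearns, Y. Mansour, and A.Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[8] R.Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4, 1959.

[9] J. Kivinen and M.K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

[10] D. Kramkov and S. Pulido. Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model. *SIAM Journal on Financial Mathematics*, 7, 2016.

[11] M. Meunier, C. Reisinger, and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

[12] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 26, 2013.

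[13] C. Papadimitriou and B. Peng. The complexity of non-stationary reinforcement learning. arXiv:2307.06877, 2023.

[14] R.L. Rivest. Game tree searching by min/max approximation. *Artificial Intelligence*, 34:77–96, 1988.

[15] S.P. Singh. Soft dynamic programming algorithms: Convergence proofs. Based on a poster at CLNL-93, 1993.

[16] R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications*, 118, 2008.

[17] E. Todorov. Compositionality of optimal control laws. In *Advances in Neural Information Processing Systems 22*, 2009.
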